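# ON SPURIOUS SOLUTIONS OF A NODAL SCHEME FOR STATE-CONSTRAINED ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the finite element scheme behind the interior point method and the active set strategy of Meyer, Prüfert and Tröltzsch for Lavrentiev regularized two-sided state constraints. The setting is the Neumann problem for $-\Delta+1$ on a convex polytope, with continuous data and linear elements on quasi-uniform meshes. In two dimensions all discrete controls converge to the optimal one, however the mesh size $h$, the Lavrentiev parameter $\lambda$ and the barrier parameter tend to zero. In three dimensions the same holds if $\lambda\ge Ch^2$, or if the stiffness matrix has no positive off-diagonal entries. The order $h^2$ is sharp. We construct a fixed subdivision of the tetrahedron, which contains flat elements but preserves quasi-uniformity. Applied to any $k\ge1$ elements, it produces at least $2^k$ solutions with controls of norm at least $ch^{-1/2}$, for all data, all small $h$ and all $\lambda\le ch^2$.

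**Key words.** Elliptic optimal control, pointwise state constraints, Lavrentiev regularization, finite elements, spurious solutions, interior point method, active set strategy

**AMS subject classifications.** 49M25, 65N30, 90C33, 90C51

**1. Introduction.** This paper concerns the discretization of the problem

$$(\mathrm P)\quad\begin{cases}\text{minimize}\quad \dfrac12\|y-y_d\|_{L^2(\Omega)}^2+\dfrac\kappa2\|u-u_d\|_{L^2(\Omega)}^2\\[4pt] \text{subject to}\quad -\Delta y+y=u\ \text{ in }\Omega,\qquad \partial_ny=0\ \text{ on }\partial\Omega,\\ \qquad\text{and}\quad y_a\le y\le y_b\ \text{ in }\Omega.\end{cases}$$

Meyer, Prüfert and Tröltzsch [9] replace the constraint by $y_a\le\lambda u+y\le y_b$. They prove that the regularized controls converge to the solution $\bar u$ of (P) as $\lambda\downarrow0$. They also prove that, for $\lambda>0$, the associated logarithmic barrier problem has exactly one solution for each barrier parameter $\varepsilon>0$.

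For the computations, they expand all unknowns, including the multipliers, in one finite element basis and impose complementarity at the nodes $x_i$. With the stiffness matrix $K$ and the mass matrix $M$, this gives

$$(\mathrm D)\quad\begin{cases}(K+M)y_h=Mu_h,\qquad (K+M)p_h=M(y_h-y_{d,h}+\mu_h-\nu_h),\\ p_h+\kappa(u_h-u_{d,h})+\lambda(\mu_h-\nu_h)=0,\qquad v_h=\lambda u_h+y_h,\\ y_a(x_i)\le v_i\le y_b(x_i),\qquad \mu_i\ge0,\qquad\nu_i\ge0,\\ \nu_i\,(v_i-y_a(x_i))=\mu_i\,(y_b(x_i)-v_i)=\varepsilon .\end{cases}$$

Their interior point method follows the solutions for $\varepsilon>0$ [9, Section 4], and their active set strategy solves the system with $\varepsilon=0$ [9, Section 5]. The continuous theory covers dimensions two and three. The experiments are two-dimensional and give accurate controls down to $\lambda=0$. This raises the question of how far the convergence theorem extends to (D).

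Other discretizations are well understood. Deckelnick and Hinze [4] prove convergence for nodal state constraints with Dirac multipliers. For the regularized problem, Hinze and Meyer [7] and Chen, Song, Zhang and Yu [3] obtain error estimates that are uniform in $\lambda$, for variational and full discretization, respectively. No lower bound on $\lambda$ is needed there in either dimension. These results concern the minimizer of a convex discrete problem.

System (D) is not the optimality system of such a discretization. For nodal constraints, the sign and complementarity conditions would apply to $M\mu_h$ and $M\nu_h$ instead of $\mu_h$ and $\nu_h$. The discrepancy is usually avoided by a dual basis or by mass lumping, see [10, Section 3] and, for control constraints, [11]. We know of no convergence analysis of (D) itself.

We show that the answer depends on the dimension. Under the assumptions below, all solutions of (D) converge as $(h,\lambda,\varepsilon)\to0$ if $n=2$, if $\lambda\ge C_*h^2$, or if $K$ has no positive off-diagonal entries (Theorem 3.4). Our main result, Theorem 4.3, is the matching lower bound for $n=3$. Subdividing a single element of each mesh of an arbitrary quasi-uniform family, by a fixed pattern, creates divergent solutions for $\lambda\le c_*h^2$, whatever the data. Subdividing all elements creates exponentially many.

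The dimension enters through one number. The mean of an affine function on a simplex, weighted by a nodal basis function, gives the corresponding vertex the weight $2/(n+2)$. This is $1/2$ for $n=2$, but less than $1/2$ for $n=3$. To exploit this, we use the well-known locking effect of flat elements, which act as linear constraints on finite element functions, cf. [1, 8].

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex polytope and $\kappa>0$. The data $y_d,u_d,y_a,y_b$ belong to $C(\bar\Omega)$, and $y_a<y_b$ on $\bar\Omega$. The conforming triangulations $\tau_h$, $h\le1$, are quasi-uniform: each simplex has diameter at most $h$ and contains a ball of radius $c_0h$. We allow $\lambda,\varepsilon\in[0,1]$.

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2$, and $\|\cdot\|_\infty$ for the maximum norm and the induced matrix norm. The space $V_h$ of continuous piecewise affine functions has the nodal basis $\{\phi_i\}$, and its elements are identified with their nodal vectors. Thus $K_{ij}=(\nabla\phi_i,\nabla\phi_j)$ and $M_{ij}=(\phi_i,\phi_j)$. A subscript $h$ on a given continuous function denotes its interpolant. We set
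$$y_m=\tfrac12(y_a+y_b),\qquad g=\tfrac12(y_b-y_a)>0,\qquad g_i=g(x_i).$$

**2. Discrete optimality conditions.** Let $S$ be the solution operator of the state equation and $S_h:L^2(\Omega)\to V_h$ its Galerkin approximation. By $H^2$-regularity on convex domains [6] and standard finite element theory [2],
$$h^2\|Sf\|_{H^2}+\|Sf-S_hf\|+h\|\nabla(Sf-S_hf)\|\le Ch^2\|f\|.\tag{2.1}$$
Interpolation and inverse estimates, and the embedding $H^2\subset C^{0,1/2}$, then give
$$\|Sf-S_hf\|_\infty+|S_hf(x)-S_hf(x')|\le Ch^{1/2}\|f\|\qquad\text{for }|x-x'|\le h.\tag{2.2}$$
On $V_h$, the operator $S_h$ is self-adjoint with spectrum in $[ch^2,1]$. Its inverse is $A_h=M^{-1}(K+M)$.

Put $\eta=\mu_h-\nu_h$. After elimination of $y_h$ and $p_h$, the linear equations of (D) become
$$(\kappa+S_h^2)u_h+(\lambda+S_h)\eta=\kappa u_{d,h}+S_hy_{d,h},\qquad v_h=(\lambda+S_h)u_h.\tag{2.3}$$
Hence $\eta$ is an affine function of $v_h$:
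$$\eta=(I+\lambda A_h)^{-1}(\kappa A_hu_{d,h}+y_{d,h})-(\kappa A_h^2+I)(I+\lambda A_h)^{-2}v_h.\tag{2.4}$$

We put the remaining conditions in the usual smoothed projection form. Let $\pi_0$ be the projection of $\mathbb R$ onto $[-1,1]$. For $\alpha>0$, let $\pi_\alpha:\mathbb R\to(-1,1)$ be the inverse of $\xi\mapsto\xi+\frac\alpha{1-\xi}-\frac\alpha{1+\xi}$. If $t\ge0$ and $\xi=\pi_\alpha(t)$, then $0\le(t-\xi)(1-\xi)\le\alpha$ and $\pi_0(t)-\xi=\min\{t-\xi,1-\xi\}$. By symmetry,
$$|\pi_\alpha(t)-\pi_0(t)|\le\sqrt\alpha\qquad\text{for all }t\in\mathbb R.\tag{2.5}$$
For any scaling factor $s>0$, define
$$\xi_i=\frac{v_i-y_m(x_i)}{g_i},\qquad\zeta_i=\frac{s\,\eta_i}{g_i},\qquad\alpha_i=\frac{s\,\varepsilon}{g_i^2}.\tag{2.6}$$
The solutions of (D) correspond one-to-one to the solutions of
$$\xi_i=\pi_{\alpha_i}(\xi_i+\zeta_i)\quad\text{for all }i,\tag{2.7}$$
where $\zeta$ is determined by $\xi$ through (2.4). In particular, (D) is always solvable, by Brouwer's theorem.

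**3. Convergence of the discrete solutions.** In this section we fix a sequence $(h,\lambda,\varepsilon)\to0$ and, for each of its members, an arbitrary solution of (D). Estimates are asserted for all sufficiently late members. The constants $c,C>0$ depend only on $\Omega$, $\kappa$ and $c_0$.

LEMMA 3.1. *The set $\{S\tilde u:\tilde u\in C(\bar\Omega)\}$ is dense in $C(\bar\Omega)$.*

*Proof:* The set contains all smooth functions whose normal derivative vanishes on every face of $\Omega$. These form an algebra containing the constants. A radial bump centered at $x\in\bar\Omega$ belongs to this algebra if its support meets only faces containing $x$. So the algebra separates points, and the Stone–Weierstrass theorem applies. ∎

We call $\tilde u\in C(\bar\Omega)$ *strictly feasible* if $y_a<S\tilde u<y_b$ on $\bar\Omega$. Such controls exist by Lemma 3.1, so (P) has a unique solution $\bar u$, with state $\bar y$. Taking convex combinations with a strictly feasible control and approximating them by continuous functions, we see that $\bar u$ is an $L^2$-limit of strictly feasible controls.

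Fix a strictly feasible $\tilde u$. Split $\eta=\eta'+\eta''$, where $\eta'_i=\eta_i$ if $|\eta_i|>\sqrt\varepsilon$ and $\eta_i'=0$ otherwise. Set
$$e=u_h-\tilde u_h,\qquad z=(\lambda+S_h)e=v_h-(\lambda+S_h)\tilde u_h .$$
Then (2.3) reads
$$(\kappa+S_h^2)e+(\lambda+S_h)\eta'=q,\tag{3.1}$$
with $q=\kappa u_{d,h}+S_hy_{d,h}-(\kappa+S_h^2)\tilde u_h-(\lambda+S_h)\eta''$. By (2.2), $q$ converges uniformly to $-j'(\tilde u)$, where $j'(u)=\kappa(u-u_d)+S(Su-y_d)$ is the gradient of the reduced objective. With $E=\|e\|+\|q\|$, equation (3.1) yields
$$\kappa\|e\|^2\le(q,e)-(\eta',z),\qquad\|\eta'\|\le\frac{CE}{\lambda+h^2}.\tag{3.2}$$

If $\eta'_i>0$, then $y_b(x_i)-v_i\le\sqrt\varepsilon$. If $\eta_i'<0$, then $v_i-y_a(x_i)\le\sqrt\varepsilon$. Since $(\lambda+S_h)\tilde u_h\to S\tilde u$ uniformly, there is $d_0>0$, depending on $\tilde u$ and the bounds, such that
$$\operatorname{sign}(\eta'_i)\,z_i\ge d_0\qquad\text{whenever }\eta_i'\ne0.\tag{3.3}$$
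These nodal signs do not imply $(\eta',z)\ge0$. To locate the negative contributions, we introduce $w=z+\lambda^2\eta'/\kappa$. By (3.1) and (3.2),
$$w=S_hf+\frac\lambda\kappa q,\qquad f:=e-\frac\lambda\kappa(S_he+\eta'),\qquad\|f\|\le CE.\tag{3.4}$$
By (3.3), we have $|z_i|\le|w_i|$, and no two of the numbers $z_i,\eta_i',w_i$ have opposite signs.

Let $Z$ be the union of those closed simplices on which $\eta'\not\equiv0$ and $w$ has a zero. On any other simplex, either $\eta'\equiv0$ or $w$ has a fixed sign. Hence
$$\int_T\eta'z\,dx\ge c\,|T|\sum_{x_i\in T}\eta_i'z_i\ge0\qquad\text{for }T\not\subset Z.\tag{3.5}$$
If $T\subset Z$, then (3.4) gives, at each vertex $x_i$ of $T$,
$$|z_i|\le\operatorname{osc}_Tw\le\operatorname{osc}_TS_hf+2\lambda\|q\|_\infty/\kappa.\tag{3.6}$$

LEMMA 3.2. *If $h^{1/2}\|u_h\|\to0$, then $u_h\to\bar u$ in $L^2(\Omega)$.*

*Proof:* Let $\tilde u$ be strictly feasible. By (2.2) and (3.4), the right-hand side of (3.6) tends to zero uniformly in $T$. In view of (3.3), $Z$ is eventually empty. Thus $\kappa\|e\|^2\le(q,e)$, and $u_h$ is bounded.

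Consider a subsequence with $u_h\rightharpoonup u^*$. Then $v_h\to Su^*$ in $L^2(\Omega)$, so $u^*$ is feasible for (P). Moreover, for every strictly feasible $\tilde u$,
$$\kappa\limsup\|u_h-\tilde u\|^2\le(j'(\tilde u),\tilde u-u^*).$$
As $\tilde u\to\bar u$, the right-hand side tends to $(j'(\bar u),\bar u-u^*)\le0$. Hence every weakly convergent subsequence converges strongly to $\bar u$. ∎

It remains to bound $u_h$. Given $0<\beta\le1/8$, we use Lemma 3.1 to choose $\tilde u$ with $|S\tilde u-y_m|<\beta g$ on $\bar\Omega$. By uniform continuity, we eventually have, for each simplex $T$, each vertex $x_i$ of $T$ and each $x\in T$,
$$|z_i|\le(1+2\beta)g(x),\qquad\operatorname{sign}(\eta_i')\,z_i\ge(1-2\beta)g(x)\ \text{ if }\eta_i'\neq0.\tag{3.7}$$

LEMMA 3.3. *With this choice of $\tilde u$,*
$$\|g\|_{L^2(Z)}\le Ch\,(\lambda+h^2)^{1/2}E.$$

*Proof:* By (3.6) and (3.7), we have $g/2\le h|\nabla S_hf|$ on $Z$. Let $W=Sf$. From (2.1), (3.2) and (3.4),
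$$\|W\|_{H^2}\le CE,\qquad\|\nabla(W-S_hf)\|\le ChE,\qquad\|W-z\|\le C(\lambda+h^2)E.\tag{3.8}$$
Put $\rho=L(\lambda+h^2)^{1/2}$, with $L\ge1$ to be fixed. Cover $\Omega$, with bounded overlap, by sets $\omega=\Omega\cap B(x,\rho)$, $x\in\Omega$. Each $\omega$ is convex and contains a ball of radius $c\rho$. Poincaré's inequality provides an affine function $\ell$ with
$$\|W-\ell\|_{L^2(\omega)}+\rho\|\nabla(W-\ell)\|_{L^2(\omega)}\le C\rho^2\|\nabla^2W\|_{L^2(\omega)}.$$
Since $\rho\to0$, we eventually have $|z|\le2\inf_\omega g$ on $\omega$. The inverse estimate for affine functions therefore gives
$$|\nabla\ell|\le C\rho^{-1}|\omega|^{-1/2}\|\ell\|_{L^2(\omega)}\le C_1\rho^{-1}\big(\inf\nolimits_\omega g+|\omega|^{-1/2}\|\ell-z\|_{L^2(\omega)}\big),$$
with $C_1$ independent of $L$. Choose $L\ge4C_1$, so that $C_1h/\rho\le1/4$. On $Z\cap\omega$ we obtain
$$g/4\le h|\nabla(S_hf-\ell)|+C_1h\rho^{-1}|\omega|^{-1/2}\|\ell-z\|_{L^2(\omega)}.$$
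We square, integrate over $Z\cap\omega$ and sum over the cover. With (3.8), this gives $\|g\|_{L^2(Z)}\le Ch\rho E$. ∎

THEOREM 3.4. *There is $C_*=C_*(\Omega,\kappa,c_0)$ with the following property. Let $(h,\lambda,\varepsilon)\to0$, and assume one of the conditions*

*(a) $n=2$;*

*(b) $\lambda\ge C_*h^2$;*

*(c) $K_{ij}\le0$ for all $i\ne j$.*

*Then $u_h\to\bar u$ in $L^2(\Omega)$ for every choice of solutions of* (D).

*Proof:* By Lemma 3.2, it suffices to bound $\|e\|$.

*Cases (a) and (b).* From (3.5) and (3.7) we get
$$-(\eta',z)\le C\gamma\,\|\eta'\|\,\|g\|_{L^2(Z)}\tag{3.9}$$
with $\gamma=1$. For $n=2$, the estimate holds even with $\gamma=\beta$. Indeed, on a triangle $T$ with vertices $x_i,x_j,x_k$ and $\eta_i'\ne0$,
$$\operatorname{sign}(\eta_i')\int_T\phi_iz\,dx=\frac{|T|}{12}\operatorname{sign}(\eta_i')(2z_i+z_j+z_k)\ge-\frac23\,\beta\,|T|\min_Tg .$$
Combining (3.2), (3.9) and Lemma 3.3, we find
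$$\kappa\|e\|^2\le\|q\|\,\|e\|+C\gamma\,\frac h{(\lambda+h^2)^{1/2}}\,E^2 .$$
The factor of $E^2$ is at most $\kappa/4$ if $\beta$ is small in case (a), or if $C_*$ is large in case (b). As $\|q\|$ is bounded, so is $\|e\|$.

*Case (c).* By (b), we may assume $\lambda\le C_*h^2$, so that $\|g\|_{L^2(Z)}\le Ch^2E$. Let $Y=h^n\sum_ig_i|\eta_i'|$. Then (3.5) and (3.7) give
$$(\eta',z)\ge cY-Ch^2\|\eta'\|E.$$
The rows of $K$ sum to zero, so (c) and (3.7) give
$$(\nabla\eta',\nabla z)=\sum_i\eta_i'\sum_{j\ne i}|K_{ij}|(z_i-z_j)\ge-C\beta h^{-2}Y.$$
Test (3.1) with $e+Nh^2(A_h-I)e$, where $N\ge1$. If $N\beta$ is small enough, the terms containing $Y$ can be dropped, and
$$\kappa\|e\|^2+\kappa Nh^2\|\nabla e\|^2\le CN\|q\|\,\|e\|+Ch^2\|\eta'\|E.$$
Applying $A_h$ to (3.1) and using inverse estimates, we get $h^2\|\eta'\|\le C(\|q\|+h\|\nabla e\|+h^2\|e\|)$. Young's inequality now yields
$$\kappa\|e\|^2\le CN\|q\|E+C(N^{-1}+h^2)E^2 .$$
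We choose first $N$ large and then $\beta$ small, and conclude as before. ∎

REMARK 3.5. *With only one bound, none of (a)–(c) is needed.* Suppose that $y_a$ and $\nu_h$ are absent. Then (3.1)–(3.6) and Lemma 3.2 remain valid, and $\eta'\ge0$. Testing (3.1) with $1$ gives $\|\eta'\|_{L^1}\le CE$. Hence (3.5), (3.6) and (2.2) give $-(\eta',z)\le CE(h^{1/2}E+\lambda\|q\|_\infty)$, and (3.2) bounds $\|e\|$. The phenomenon of the next section therefore requires two-sided constraints.

**4. Spurious solutions in three dimensions.** From now on, $n=3$. We first subdivide one tetrahedron so that a local model of (D) has a solution touching both bounds. We then insert small copies of this subdivision into the given mesh.

**4.1. A subdivision of the tetrahedron.** To *insert* a point in a tetrahedron means to replace the tetrahedron by the four tetrahedra spanned by the point and its faces. No face is subdivided by this operation. All points below are specified by barycentric coordinates, so the construction is affine invariant.

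Let $T=X_1X_2X_3X_4$. Insert an interior point $P$ close to $X_1$. Then insert in $PX_2X_3X_4$ an interior point $Q$ close to $X_2$. The tetrahedron $T^*=PQX_3X_4$ fills an arbitrarily large fraction of $T$. Let $\varphi_P,\varphi_Q$ be the nodal basis functions of $P,Q$ at this stage, and put $\psi=\varphi_P-\varphi_Q$.

All further insertions take place in $T^*$. For the moment, each new point lies on the boundary of the tetrahedron in which it is inserted. Some of the resulting tetrahedra thus have volume zero, and these are not subdivided further.

1. Insert $Y_3=(P+Q+X_3)/3$ in $T^*$, then $Y_4=(P+Q+X_4)/3$ in $PQY_3X_4$, then $Y_0=(Y_3+Y_4)/2$ in $PQY_3Y_4$. Among the pieces are $PQY_3Y_0$ and $PQY_0Y_4$. The function $\psi$ vanishes at $Y_0,Y_3,Y_4$.

2. In $PQY_3Y_0$, insert the points with $\psi=-3/4$ on the segments $QY_3$, $QY_0$ and $QP$, in this order. Each time, use the nondegenerate piece that has both $P$ and $Q$ as vertices. This produces a tetrahedron $T_P$ spanned by $P$ and the three new points. Treat $PQY_0Y_4$ in the same way with $P$ and $Q$ interchanged. This produces a tetrahedron $T_Q$ spanned by $Q$ and three points with $\psi=3/4$.

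3. Each nondegenerate piece of $T^*$ has a vertex at which $\varphi_Q>0$. In each such piece with vertex $P$, except $T_P$, insert a point close to $P$ on the edge leading to that vertex. Afterwards do the same with $P$ and $Q$ interchanged.

Both $\varphi_P$ and $\varphi_Q$ are positive at every point inserted in steps 1–3. We call these points the *free nodes*.

The volumes of $T_P$ and $T_Q$ are fixed fractions of $|T^*|$. We can therefore fix $P$, $Q$ and the points of step 3 so that the tetrahedra at $P$ other than $T_P$ have total volume less than $|T_P|/20$, and likewise for $Q$.

To obtain a genuine triangulation, replace the barycentric coordinates $b_1,\dots,b_4$ of each free node, relative to the tetrahedron in which it is inserted, by $(1-4\delta)b_l+\delta$, where $0<\delta<1/4$. As $\delta\downarrow0$, all nodes converge to the positions described above.

Let $\chi_P,\chi_Q$ be the nodal basis functions of $P,Q$ in the final triangulation, normalized to have integral one. For $X,X'\in\{P,Q\}$, the limits
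$$H_{XX'}=\lim_{\delta\downarrow0}\int_T\varphi_X\,\chi_{X'}\,dx$$
are positive and independent of $T$. In the limit, the integral of $\psi$ against the unnormalized basis function of $P$ receives from $T_P$ the contribution
$$\frac{|T_P|}{20}\Big(2-3\cdot\frac34\Big)=-\frac{|T_P|}{80}.$$
Since $|\psi|\le1$, any other tetrahedron at $P$ contributes at most a quarter of its volume. The integral is therefore negative, which means $H_{PP}<H_{QP}$. Similarly, $H_{QQ}<H_{PQ}$. Hence
$$\det H<0.\tag{4.1}$$
This is the step that has no analogue on a triangle.

Let $B$ be the space of finite element functions on the final triangulation that vanish on $\partial T$. Define $G:L^1(T)\to B$ by
$$\int_T\nabla Gf\cdot\nabla\phi\,dx=\int_Tf\phi\,dx\qquad\text{for all }\phi\in B.$$
By $G^{-1}$ we denote the inverse of its restriction to $B$. Let $\mathcal T$ be the compact family of all tetrahedra of diameter at most $1$ that contain the ball $B(0,c_0)$.

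LEMMA 4.1. *There are $\delta,\theta>0$, depending only on $c_0$, such that the following holds for every $T\in\mathcal T$ and every affine $\ell$ with $|\ell|\le1$ on $T$. There is exactly one $w\in B$ for which $\xi=\ell+w$ and $\zeta=-G^{-2}w$ satisfy*
$$\xi(P)=1,\qquad\xi(Q)=-1,\qquad\zeta=0\ \text{ at the free nodes}.$$
*Moreover, $\zeta(P)\ge\theta$, $\zeta(Q)\le-\theta$, and $|\xi|\le1-\theta$ at the free nodes.*

*Proof:* Let $\psi_1,\dots,\psi_m$ be the nodal basis functions of the inserted points, each taken immediately after its insertion. They form a basis of $B$. Each $\psi_j$ is supported in a tetrahedron on which all its predecessors are affine, and it vanishes on the boundary of that tetrahedron. The gradients are therefore mutually orthogonal, and
$$Gf=\sum_{j=1}^m\frac{(f,\psi_j)}{\|\nabla\psi_j\|^2}\,\psi_j .$$
For $j\ge3$, the $j$-th point has distance $O(\delta)$ from a face of a tetrahedron that stays nondegenerate. Hence $\|\nabla\psi_j\|^2\ge c/\delta$. Let $G_0$ be the sum of the first two terms, which is the Galerkin solution operator on $\operatorname{span}\{\varphi_P,\varphi_Q\}$. Then
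$$\|G-G_0\|_{L^1\to L^\infty}\le C\delta\qquad\text{uniformly on }\mathcal T.$$

We seek $\zeta=a_P\chi_P+a_Q\chi_Q$ such that $w=-G^2\zeta$ takes at $P$ and $Q$ the values
$$w_P=1-\ell(P)\ge0,\qquad w_Q=-1-\ell(Q)\le0 .$$
These do not both vanish, because $P$ is an interior point and $\ell(P)=1$ would force $\ell\equiv1$. Let $K_0$ and $M_0$ be the $2\times2$ stiffness and mass matrices of $\varphi_P,\varphi_Q$. As $\delta\downarrow0$, the matrix of the linear system for $(a_P,a_Q)$ tends to the invertible matrix $-K_0^{-1}M_0K_0^{-1}H$. So the system is uniquely solvable for small $\delta$, and its solution tends to
$$(-H^{-1})\,K_0\,M_0^{-1}\,K_0\begin{pmatrix}w_P\\ w_Q\end{pmatrix}.$$

Each of the four matrices in this product has positive diagonal and negative off-diagonal entries. For $M_0^{-1}$ this is clear, and for $-H^{-1}$ it follows from (4.1). For $K_0$, we use $\varphi_Q=\psi_2$ and $\varphi_P=\psi_1-\psi_1(Q)\psi_2$, which give
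$$(\nabla\varphi_P,\nabla\varphi_Q)=-\psi_1(Q)\|\nabla\psi_2\|^2<0 .$$
Consequently $a_P>0>a_Q$ in the limit.

The limit of $\xi$ is affine on $T^*$, with vertex values $1,-1,\ell(X_3),\ell(X_4)$. At the limit position of a free node, the first two values have positive weights. Thus $|\xi|<1$ there. All limits are uniform in $(T,\ell)$ and depend continuously on $(T,\ell)$, so compactness completes the proof. ∎

We fix this $\delta$. The uniqueness statement says that the principal submatrix of $G^{-2}$ on the free nodes is invertible. By compactness, its inverse and $G^{-1}$ are bounded uniformly on $\mathcal T$.

**4.2. The refined meshes.** Let $0<r\le1/6$. For $T\in\tau_h$ with barycenter $b$ and vertices $X_l$, let $T'$ be the tetrahedron with vertices $X_l'=b-r(X_l-b)$. Choosing either $X_l$ or $X_l'$ for each $l$, with at least one primed vertex, gives 15 tetrahedra that triangulate $T$. To see this, lift the $X_l$ to height $1$ and the $X_l'$ to height $0$ in $\mathbb R^4$. The four segments $X_lX_l'$ then cross at one point and span a cross-polytope, whose lower facets project onto these 15 tetrahedra.

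The pieces with one, two and three primed vertices have the volumes
$$\tfrac14(1-3r)|T|,\qquad\tfrac12r(1-r)|T|,\qquad\tfrac14r^2(3-r)|T|.\tag{4.2}$$
The remaining piece is $T'$, which we subdivide as in Section 4.1. We call the whole operation the *$r$-subdivision* of $T$.

Apply it to any collection of elements of $\tau_h$. The resulting mesh is conforming. For fixed $r$ it is quasi-uniform, with a constant independent of $h$ and of the collection. From now on, $V_h$, $K$, $M$ and $A_h$ refer to this mesh.

A node is called *inner* if it lies in the interior of some $T'$, and *outer* otherwise. The corresponding index sets are $\mathcal I$ and $\mathcal O$. Set $\Lambda=(rh)^2A_h$, and define $\Lambda_0:V_h\to V_h$ by
$$\Lambda_0v=0\ \text{ at the outer nodes},\qquad\Lambda_0v=G^{-1}(v-\ell)\ \text{ on each }T'.$$
Here $\ell$ is the affine interpolant of $v$ at the vertices of $T'$, and $G$ belongs to the copy of $T'$ in $\mathcal T$ obtained by translation and scaling by $(rh)^{-1}$. Note that $\|\Lambda_0\|_\infty\le C$ and that $\Lambda_0^2v=G^{-2}(v-\ell)$ on $T'$.

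LEMMA 4.2. *There are $r_0,C>0$, depending only on $c_0$, such that $\|\Lambda-\Lambda_0\|_\infty\le Cr$ for $r\le r_0$.*

*Proof:* By (4.2), every outer node belongs to an element of volume at least $ch^3$. Hence the symmetric matrix $\hat M=h^{-3}M_{\mathcal{OO}}$ has its spectrum in an interval $[c_1,c_2]$, with $c_1,c_2>0$ independent of $r$ and $h$.

We use the classical decay argument for inverses of band matrices, cf. [5]. The matrix $(I-\hat M/c_2)^k$ has spectral norm at most $(1-c_1/c_2)^k$ and at most $C(k+1)^3$ nonzero entries per row. Summing the Neumann series gives
$$\|\hat M^{-1}\|_\infty\le C.\tag{4.3}$$

On a tetrahedron $\Theta$, the basis function opposite to a face $F$ has Dirichlet integral $|F|^2/(9|\Theta|)$. A face with at least two primed vertices has area $O(rh^2)$. By (4.2), all local stiffness entries outside the tetrahedra $T'$ are therefore $O(h/r)$. Inside $T'$ they are $O(rh)$.

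Now let $\|v\|_\infty\le1$ and $z=\Lambda v$, that is, $Mz=(rh)^2(K+M)v$. The outer rows, divided by $h^3$, and (4.3) give
$$\|z_{\mathcal O}\|_\infty\le Cr+Cr^3\|z_{\mathcal I}\|_\infty .$$
The inner rows of $K$ annihilate affine functions. Dividing the inner rows by $(rh)^3$ and inverting the mass matrix of $B$, we get
$$\|(z-\Lambda_0v)_{\mathcal I}\|_\infty\le C\|z_{\mathcal O}\|_\infty+Cr^2 .$$
For small $r$, these two inequalities prove the claim. ∎

**4.3. Construction of the solutions.** We can now establish the lower bound.

THEOREM 4.3. *Let $n=3$. There is $r>0$, depending only on $c_0$, with the following property. For every $\kappa>0$ and all continuous data with $y_a<y_b$, there are $h_0,c>0$ such that, whenever*
$$h\le h_0,\qquad0\le\lambda\le r^3h^2,\qquad0\le\varepsilon\le1,$$
*and the $r$-subdivision is applied to any $k\ge1$ elements of $\tau_h$, system* (D) *on the refined mesh has at least $2^k$ solutions with*
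$$\|u_h\|\ge c\,h^{-1/2}.$$
*If all elements are subdivided, then $k\ge ch^{-3}$, and these solutions satisfy $\|u_h\|\ge ch^{-2}$ and $\|y_h-\bar y\|\ge c$.*

*Proof:* Error terms are measured in the maximum norm. The constants in $O(r)$ depend only on $c_0$. A term $o(1)$ tends to zero as $h\to0$ for fixed $r$, $\kappa$ and data, uniformly in $\lambda$, $\varepsilon$ and the chosen elements. We take first $r$ and then $h_0$ small.

(i) *Scaling.* Use (2.6) with $s=(rh)^4/\kappa$, and put $t=\lambda/(rh)^2\le r$. Equation (2.4) becomes
$$s\eta=(I+t\Lambda)^{-1}\big((rh)^2\Lambda u_{d,h}+s\,y_{d,h}\big)-(\Lambda^2+sI)(I+t\Lambda)^{-2}(y_{m,h}+D\xi),$$
where $D=\operatorname{diag}(g_i)$. The first term is $o(1)$.

Write $\Lambda=(h^{-3}M)^{-1}\,r^2h^{-1}(K+M)$. For fixed $r$, the matrices $h^{-3}M$ and $h^{-1}(K+M)$ are bounded, and so is $(h^{-3}M)^{-1}$, by the argument for (4.3). Conjugation with $D$ multiplies the nonzero entries of $K$ and $M$ by $g_j/g_i=1+o(1)$. Hence $D^{-1}\Lambda D=\Lambda+o(1)$. Since $K$ annihilates constants and $y_m$ is uniformly continuous, we also have $\Lambda y_{m,h}=o(1)$. Lemma 4.2 now shows that
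$$\zeta=-\Lambda_0^2\,\xi+R\xi+\zeta^0,\qquad\|R\|_\infty=O(r)+o(1),\qquad\|\zeta^0\|_\infty=o(1),\tag{4.4}$$
where the matrix $R$ and the vector $\zeta^0$ do not depend on $\xi$.

(ii) *An auxiliary linear problem.* Choose a sign $\sigma_T\in\{-1,1\}$ for each of the $k$ elements. Given $\xi_{\mathcal O}\in[-1,1]^{\mathcal O}$ and $d\in[-r,r]^{\mathcal I}$, determine $\xi_{\mathcal I}$ from (4.4) and the following conditions in each $T'$:
$$\xi_P=\sigma_T+d_P,\qquad\xi_Q=-\sigma_T+d_Q,\qquad\zeta_i=d_i\ \text{ at the free nodes}.\tag{4.5}$$
For $R=0$, $\zeta^0=0$ and $d=0$, this system decouples into the problems of Lemma 4.1, multiplied by $\sigma_T$. Its matrix is then block diagonal with a uniformly bounded inverse.

For small $r$ and $h$, system (4.5) is therefore uniquely solvable. Its solution depends continuously on $(\xi_{\mathcal O},d)$. Both $\xi$ and $\zeta$ differ from the unperturbed ones by $O(r)+o(1)$, hence by at most $\theta/2$. Lemma 4.1 gives
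$$\pi_0(\xi_P+\zeta_P)=\sigma_T,\qquad\pi_0(\xi_Q+\zeta_Q)=-\sigma_T,\qquad|\xi_i+\zeta_i|\le1\ \text{ at the free nodes}.\tag{4.6}$$

(iii) *A fixed point.* Put $\hat\xi_i=\pi_{\alpha_i}(\xi_i+\zeta_i)$ at all nodes, and define
$$\hat d_P=\hat\xi_P-\sigma_T,\qquad\hat d_Q=\hat\xi_Q+\sigma_T,\qquad\hat d_i=\xi_i+\zeta_i-\hat\xi_i\ \text{ at the free nodes}.$$
By (2.5) and (4.6), we have $|\hat d_i|\le\sqrt{\alpha_i}=o(1)$ at every inner node. For small $h$, the map $(\xi_{\mathcal O},d)\mapsto(\hat\xi_{\mathcal O},\hat d)$ is thus a continuous self-map of $[-1,1]^{\mathcal O}\times[-r,r]^{\mathcal I}$. By Brouwer's theorem, it has a fixed point.

Comparison with (4.5) shows that $\hat\xi=\xi$ at the fixed point. This is (2.7), so we have a solution of (D). Since $|\xi_P-\sigma_T|\le r$, the $2^k$ choices of signs give different solutions.

(iv) *Size of the solutions.* As in (i),
$$y_h=(I+t\Lambda)^{-1}v_h=y_{m,h}+D\,(\xi+O(r))+o(1).$$
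Thus $y_h$ is uniformly bounded, and $|y_h(P)-y_h(Q)|\ge\min_{\bar\Omega}g$ in each subdivided element. Because $y_h=S_hu_h$, estimate (2.2) on the refined mesh yields $\|u_h\|\ge ch^{-1/2}$.

By scaling and equivalence of norms, each subdivided element $T$ also satisfies
$$\|\nabla y_h\|_{L^2(T)}^2\ge ch,\qquad\min_{a\in\mathbb R}\|y_h-a\|^2_{L^2(T)}\ge ch^3 .$$
Suppose that all elements are subdivided. The first inequality gives $\|u_h\|\,\|y_h\|\ge\|\nabla y_h\|^2\ge ch^{-2}$. The second gives $\|y_h-\bar y\|\ge c$ for small $h$, since $\bar y$ is uniformly continuous. ∎

REMARK 4.4. *The order $h^2$ in Theorem 3.4(b) is optimal for $n=3$.* Both theorems apply to the refined family. On these meshes, all solutions converge if $(h,\lambda,\varepsilon)\to0$ with $\lambda\ge C_*h^2$, where $C_*$ is taken for the refined family. Divergent solutions exist if $\lambda\le c_*h^2$ with $c_*=r^3$.

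**5. Consequences for the two methods.** For $\varepsilon=0$, take a solution from Theorem 4.3 and the active sets $\{i:\nu_i>0\}$ and $\{i:\mu_i>0\}$. The solution satisfies the linear system of the active set strategy [9, Algorithm 2] for these sets, and the update returns the same sets. The termination test of that strategy therefore accepts all $2^k$ solutions.

For each $0<\varepsilon\le1$, Theorem 4.3 gives at least $2^k$ strictly feasible solutions of the nonlinear system used by the interior point method [9, Algorithm 1]. Thus the uniqueness of the central path, proved for $\lambda>0$ in [9, Theorem 4.3], does not carry over to (D).

We do not claim that either algorithm reaches these solutions from a customary starting point. By Lemma 3.2, a sequence of solutions that fails to converge can be recognized by the growth of its controls. Moreover, the shape constant of our meshes is independent of $h$, but poor. Theorem 3.4(c) shows that some positive off-diagonal stiffness entries are necessary for divergence. How much distortion is needed remains open.

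REFERENCES

[1] I. Babuška and A. K. Aziz. On the angle condition in the finite element method. *SIAM J. Numer. Anal.*, 13:214–226, 1976.

[2] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods*. Springer, New York, third edition, 2008.

[3] Z. Chen, X. Song, X. Zhang, and B. Yu. A FE-ADMM algorithm for Lavrentiev-regularized state-constrained elliptic control problem. arXiv:1611.04286, 2016.

[4] K. Deckelnick and M. Hinze. Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.*, 45:1937–1953, 2007.

[5] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

[6] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[7] M. Hinze and C. Meyer. Variational discretization of Lavrentiev-regularized state constrained elliptic optimal control problems. *Comput. Optim. Appl.*, 46:487–510, 2010.

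[8] V. Kučera. On necessary and sufficient conditions for finite element convergence. arXiv:1601.02942, 2016.

[9] C. Meyer, U. Prüfert, and F. Tröltzsch. On two numerical methods for state-constrained elliptic control problems. *Optim. Methods Softw.*, 22:871–899, 2007. Numbering as in the preprint version.

[10] I. P. A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[11] A. Rösch and G. Wachsmuth. Mass lumping for the optimal control of elliptic partial differential equations. *SIAM J. Numer. Anal.*, 55:1412–1436, 2017.
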